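# The Limits of Generic Sharpness in Neural Network Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S$ be a Besov or Sobolev ball with integrability $p$ and optimal compression rate $s^*$, precompact in $L^2(\Omega)$ for a bounded Lipschitz domain $\Omega$. Grohs, Klotz and Voigtlaender found a probability measure on $\mathcal S$ under which almost no function is approximated at a rate above $s^*$ by quantized neural networks. One measure serves for all activation functions. With real weights the worst-case rate depends on the activation, and we ask whether one measure can still make it the almost sure rate.

For one hidden layer the answer is negative. If $\Omega=(0,1)$, $p>1$ and the smoothness exceeds $1/p$, we construct for *every* probability measure a monotone Lipschitz activation whose almost sure rate exceeds its worst-case rate.

We also quantify the gap. In every dimension, there is a measure for which the ratio of the two rates is at most
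$$\Theta=\frac{s^*+1/2}{s^*-(1/p-1/2)_+}$$
for all dictionaries and all networks of fixed depth. No measure admits a smaller constant for dictionaries. The same holds for the above univariate networks when $p\ge2$. In contrast, the gap vanishes for every critical measure if the depth is unrestricted and the activation is continuous, has a nonzero derivative somewhere, and can emulate the ReLU.

**Keywords:** Phase transition, Critical measures, Average-case approximation, Besov spaces, Neural network approximation.

**MSC classification:** 41A46, 41A25, 28C20, 68T07.

## 1 Introduction

A minimax lower bound for a signal class $\mathcal S$ leaves open how many elements of $\mathcal S$ are hard to approximate. Grohs, Klotz and Voigtlaender [1] showed that for lossy compression of Besov and Sobolev balls, almost all of them are. As they stress in [1, Remark 1.2], the point is that the measure is chosen *before* the coding scheme. We study how far this universality extends to methods with real parameters.

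### 1.1 A primer on worst-case and almost sure rates

Let $\Omega\subset\mathbb R^d$ be a bounded Lipschitz domain. Throughout, $\mathcal S$ is the unit ball of $B^\tau_{p,q}(\Omega;\mathbb R)$ with $p,q\in(0,\infty]$, or of $W^{\tau,p}(\Omega)$ with $\tau\in\mathbb N$ and $p\in[1,\infty]$. We set
$$s^*=\frac\tau d,\qquad \gamma=s^*-\Big(\frac1p-\frac12\Big)_+,\qquad \Theta=\frac{s^*+1/2}{\gamma},$$
and assume $\gamma>0$, as in [1]. A Borel probability measure on $\mathcal S$ is *critical* if, for each $s>s^*$, all $L^2$-balls of sufficiently small radius $\varepsilon$ have measure at most $2^{-c\varepsilon^{-1/s}}$, where $c=c(s)>0$.

A *cone* is a nonempty subset of $L^2(\Omega)$ closed under multiplication by real numbers. A *scheme* $\Sigma$ is an increasing sequence of cones such that $\Sigma_n+\Sigma_n\subset\Sigma_{Kn}$ for a fixed $K$. We put $e(\mathcal S,M)=\sup_{f\in\mathcal S}\operatorname{dist}(f,M)$ and
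$$r_\Sigma(f)=\sup\{r:\operatorname{dist}(f,\Sigma_n)=O(n^{-r})\},\qquad r_\Sigma(\mathcal S)=\sup\{r:e(\mathcal S,\Sigma_n)=O(n^{-r})\}.$$
Clearly $r_\Sigma(f)\ge r_\Sigma(\mathcal S)$ on $\mathcal S$. The worst-case rate is *generically sharp* for a measure if equality holds almost surely.

Best $n$-term approximation from a dictionary is a scheme. Networks give further examples. As in [1], a network alternates affine maps with a componentwise activation $\varrho$, and its number of weights counts the nonzero matrix and bias entries. We allow arbitrary real weights. For any Borel function $\varrho$, the $L^2$-functions realized with at most $W$ weights and a fixed number of hidden layers form a scheme. With one hidden layer we call it the *shallow scheme* of $\varrho$.

### 1.2 Our contributions

#### 1.2.1 No measure is universal for shallow networks

Our main result is the following example.

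**Theorem 1.1.** *Let $\Omega=(0,1)$, $p>1$ and $\tau>1/p$. Let $\mathbb P$ be any Borel probability measure on $\mathcal S$, and let $r\ge4\tau+2$. There is a nondecreasing Lipschitz function $\varrho$, equal to the ReLU on $(-\infty,2]$, whose shallow scheme $\Sigma$ satisfies*
$$r_\Sigma(f)\ge r\quad\text{for }\mathbb P\text{-almost every }f,$$
*whereas, for some $c>0$,*
$$e(\mathcal S,\Sigma_W)\ge c\,W^{-\frac{\tau}{\gamma+1/2}\,r-2\tau-5}\qquad\text{for all }W\in\mathbb N .$$

*Proof.* See Section 3. ∎

Here $\gamma+\frac12=\tau+\min\{\frac12,1-\frac1p\}>\tau$. For large $r$, generic sharpness therefore fails, however $\mathbb P$ was chosen.

#### 1.2.2 The exact size of the gap

The next theorem holds for all $d,p,q,\tau$ in Section 1.1.

**Theorem 1.2.**

1. *There is a critical measure $\mathbb P_0$ on $\mathcal S$ with the following property. For each $\theta>\Theta$ there is $C$ such that all cones $M$ and all $\varepsilon>0$ satisfy*
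$$\mathbb P_0\big(\operatorname{dist}(f,M)\le\varepsilon\big)\cdot e(\mathcal S,M+M)^{\theta}\le C\varepsilon. \tag{1.1}$$
*Consequently, every scheme satisfies $r_\Sigma(f)\le\Theta\,r_\Sigma(\mathcal S)$ for $\mathbb P_0$-almost every $f$.*
2. *For every Borel probability measure on $\mathcal S$ and every $r>0$, there is a countable dictionary whose scheme satisfies $r_\Sigma(f)\ge r$ almost surely and $r_\Sigma(\mathcal S)\le r/\Theta$.*

*Proof.* See Section 2. ∎

Letting $r\to\infty$ in Theorem 1.1 shows that shallow networks already force the constant $\Theta$.

**Corollary 1.3.** *Let $\Omega=(0,1)$, $p\ge2$ and $\tau>1/p$. Consider the constants $K$ for which some Borel probability measure on $\mathcal S$ gives $r_\Sigma(f)\le K\,r_\Sigma(\mathcal S)$ almost surely for the shallow scheme of every Lipschitz activation. The smallest such constant is $1+\frac1{2\tau}$.*

For the unit ball of Lipschitz functions, this constant is $3/2$.

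#### 1.2.3 Depth closes the gap

We call $\varrho$ *admissible* if it is continuous, has a nonzero derivative at some point, and the ReLU is a locally uniform limit of $\varrho$-networks with a bounded number of weights. By [7, Theorem 1], this includes the ReLU, ELU, GELU, softplus, logistic and tanh functions. It also includes the activations of Theorem 1.1.

Let $W_\varepsilon(f)$ be the least $W\in\mathbb N$ such that a network of any depth with at most $W$ weights approximates $f$ within $\varepsilon$. Put $W_\varepsilon(\mathcal S)=\sup_{f\in\mathcal S}W_\varepsilon(f)$. For admissible $\varrho$ this is finite, because ReLU networks are dense and $\mathcal S$ is precompact.

**Theorem 1.4.** *Let $\varrho$ be admissible and let $\mathbb P$ be any critical measure on $\mathcal S$. For $\eta>0$, $s>s^*$ and all sufficiently small $\varepsilon$,*
$$\mathbb P^*\big(W_\varepsilon(f)\le\varepsilon^\eta\,W_\varepsilon(\mathcal S)\big)\le2^{-\varepsilon^{-1/s}}.$$
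*In particular, the worst-case rate of networks of unrestricted depth is generically sharp for $\mathbb P$.*

*Proof.* See Section 4. ∎

We do not determine the best constant for shallow networks when $d\ge2$ or $p<2$. We also leave open whether admissibility can be dropped from Theorem 1.4.

### 1.3 Related literature

Maiorov, Meir and Ratsaby [3] proved that most functions in a Sobolev-type class are hard to approximate by sums of ridge functions. The universal result for codecs and quantized networks is due to [1]. Matt, Riegler and Voigtlaender [2] extended the existence of critical measures to general convex classes and derived phase transitions for dictionaries and networks. In [1, 2] the threshold is the compression rate.

Real weights can move this threshold. Deep ReLU networks attain the rate $2s^*$ [5, 6]. For logistic networks on Hölder balls, [5] places the uniform rate between $2s^*$ and $4s^*$. Random targets that are hard at all large budgets have been built for particular ReLU models; see [13, Appendix G.2]. Theorems 1.2 and 1.4 require no knowledge of the worst-case rate.

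Several ingredients are classical. Storing a countable family of functions in one activation is an idea of Maiorov and Pinkus [4]. The difficulty here is to store almost all of $\mathcal S$ while keeping the rest inaccessible. The proof of (1.1) quantifies the fact that a subspace of positive Gaussian measure contains the Cameron–Martin space, and Theorem 1.2(2) uses the averaging behind trace conditions on covariances; see [8]. The recursion in Lemma 4.2 is patterned on the tree construction of [12].

### 1.4 Outline

Section 2 treats general schemes. Section 3 constructs the activation of Theorem 1.1 and can be read independently. Section 4 treats deep networks, with one routine lemma deferred to Appendix A.

### 1.5 Notation

Unmarked norms, distances and inner products refer to $L^2$. We write $\mathbb P^*$ for outer measure. The constants $c,C>0$ may change between occurrences and may depend on $\mathcal S$ and on fixed exponents. A *knot* is a break point of a piecewise affine function.

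## 2 General results on approximation schemes

### 2.1 Wavelet coordinates

Fix real, compactly supported, orthonormal tensor wavelets $(\Psi_\lambda)$ on $\mathbb R^d$ of sufficiently high smoothness. Put $N_j=2^{jd}$. Let $\mathcal I_j$ index the wavelets of level $j$ whose support meets $\Omega$, and $\mathcal I_j^\circ$ those supported in $\Omega$. We use the following facts from [10, Theorem 1.64] and [1, Appendix C]. In the Sobolev case they follow from $B^\tau_{p,1}\hookrightarrow W^{\tau,p}\hookrightarrow B^\tau_{p,\infty}$, with $q=1$ in (W3).

- **(W1)** We have $|\mathcal I_j|\le CN_j$, and $|\mathcal I_j^\circ|\ge cN_j$ for large $j$.
- **(W2)** Each $f\in\mathcal S$ is the restriction of a series $\sum_j\sum_{\lambda\in\mathcal I_j}c_\lambda\Psi_\lambda$ with
$$a_j:=N_j^{s^*+1/2-1/p}\,\|(c_\lambda)_{\lambda\in\mathcal I_j}\|_{\ell^p}\le C .$$
In particular, level $j$ has $\ell^2$-norm at most $CN_j^{-\gamma}$, and $c_\lambda=\langle f,\Psi_\lambda\rangle$ for $\lambda\in\mathcal I_j^\circ$.
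- **(W3)** Conversely, such a series restricts to an element of $\mathcal S$ if $\|(a_j)\|_{\ell^q}\le c$.

### 2.2 Construction of the measure

*Proof of Theorem 1.2(1).* **Step 1** *(Definition).* With independent standard Gaussian variables $\xi_\lambda$, let
$$X=\sum_j\sum_{\lambda\in\mathcal I_j}b_j\,\xi_\lambda\Psi_\lambda|_\Omega,\qquad b_j=\beta\,2^{-\sqrt j}N_j^{-s^*-1/2}.$$
Almost surely $\max_{\lambda\in\mathcal I_j}|\xi_\lambda|=O(j+1)$. By (W3), we can fix $\beta>0$ so that $X\in\mathcal S$ with probability at least $1/2$. The set $\mathcal S$ is Borel [1, Appendix E]. Let $\mathbb P_0$ be the law of $X$ conditioned on $X\in\mathcal S$.

**Step 2** *(Criticality).* Put $n_j=|\mathcal I_j^\circ|$. Projecting onto the corresponding wavelets and bounding the Gaussian density by its maximum, we obtain for large $j$ and every $g\in L^2(\Omega)$
$$\Pr(\|X-g\|\le\varepsilon)\le\big(C\varepsilon/(b_j\sqrt{n_j})\big)^{n_j}.$$
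Take the largest $j$ for which the base is at most $1/2$. Then $n_j=\varepsilon^{-1/s^*+o(1)}$, so $\mathbb P_0$ is critical.

**Step 3** *(Proof of (1.1)).* Assume $D:=e(\mathcal S,M+M)>0$, and choose $F\in\mathcal S$ with $\operatorname{dist}(F,M+M)>D/2$. By (W2), its wavelet truncation $F_J$ has error at most $D/4$ for some $J$ with $N_J\le CD^{-1/\gamma}$. Write $F_J=\sum_{j\le J}\sum_\lambda b_jv_\lambda\Psi_\lambda$. Then
$$\|v\|_{\ell^2}\le C\,2^{\sqrt J}N_J^{s^*+1/2-\gamma}\le CD^{1-\theta}.$$
Hence $h=F_J/\|v\|_{\ell^2}$ satisfies $\operatorname{dist}(h,M+M)\ge cD^\theta$.

The variable $t=\sum v_\lambda\xi_\lambda/\|v\|_{\ell^2}$ is standard Gaussian and independent of $X'=X-th$. Fix $X'$. If both $X'+t_1h$ and $X'+t_2h$ have distance at most $\varepsilon$ from $M$, then
$$|t_1-t_2|\operatorname{dist}(h,M+M)\le2\varepsilon.$$
Thus the successful values of $t$ lie in an interval of length $C\varepsilon D^{-\theta}$. This proves (1.1).

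**Step 4** *(Rates).* Suppose $r_\Sigma(f)>\Theta\,r_\Sigma(\mathcal S)$ with positive probability. Then there are $r>\Theta\,r_\Sigma(\mathcal S)$ and $C$ such that, with positive probability, $\operatorname{dist}(f,\Sigma_n)\le Cn^{-r}$ for all $n$. By (1.1), $e(\mathcal S,\Sigma_{Kn})=O(n^{-r/\theta})$ for every $\theta>\Theta$. This gives the contradiction $r_\Sigma(\mathcal S)\ge r/\Theta$. ∎

### 2.3 Every measure neglects some directions

*Proof of Theorem 1.2(2).* Put $p_0=\min\{p,2\}$. For each large even $j$ there is a unit vector $u_j\in\operatorname{span}\{\Psi_\lambda:\lambda\in\mathcal I_j^\circ\}$ with
$$cN_j^{-\gamma}u_j\in\mathcal S,\qquad \mathbb E|\langle f,u_j\rangle|^{p_0}\le CN_j^{-(s^*+1/2)p_0}.$$
Indeed, if $p\le2$, average over the single wavelets. If $p>2$, average over the vectors $|\mathcal I_j^\circ|^{-1/2}\sum\pm\Psi_\lambda$. In both cases (W1)–(W3) give the claim. By Markov's inequality and Borel–Cantelli, almost surely
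$$|\langle f,u_j\rangle|\le j^{2/p_0}N_j^{-s^*-1/2}\quad\text{for all large even }j.$$

Let $k_j=\lceil N_j^{(s^*+1/2)/r}\rceil$. Let $E_j$ be spanned by $u_j$ and $k_j-1$ interior wavelets of an odd level $j'$ with $N_{j'}^{-\gamma}\le N_j^{-s^*-1/2}$, using different levels $j'$ for different $j$. The spaces $E_j$ are mutually orthogonal. In each of them choose an orthonormal basis in which all coordinates of $u_j$ equal $k_j^{-1/2}$. The dictionary consists of these bases and a countable dense subset of $(\bigoplus_jE_j)^\perp$.

With $1+\sum_{i\le j}k_i=O(k_j)$ terms, almost every $f$ is approximated with error $O(j^{2/p_0}N_j^{-s^*-1/2})$. Thus $r_\Sigma(f)\ge r$. With at most $k_j/2$ terms, the error for $cN_j^{-\gamma}u_j$ is at least $cN_j^{-\gamma}/\sqrt2\asymp k_j^{-r/\Theta}$. ∎

## 3 Proof of the failure of generic sharpness for shallow networks

Throughout this section the assumptions of Theorem 1.1 hold. In particular, $\mathcal S$ is bounded in $C^\alpha[0,1]$ for some $\alpha\in(0,1)$. We write $\mathscr A$ for the set of nonconstant affine maps $[0,1]\to[0,1]$.

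The dictionary of Section 2.3 cannot be copied into an activation. A network can shift and magnify any part of $\varrho$, and it can subtract almost identical neurons with arbitrarily large coefficients. We therefore first find test functions that are almost orthogonal to *all* affine reparametrizations of a typical signal. We then store typical signals together with narrow spikes, which control the coefficients.

### 3.1 Typical signals

Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$ that is orthogonal to all polynomials of degree at most $\lfloor\tau\rfloor+1$. For signs $\omega_{m,i}$, put
$$\psi_m(x)=\sum_{i=0}^{m-1}\omega_{m,i}\,\phi(mx-i),\qquad c_i(f,A)=\int_0^1f(Ax)\,\phi(mx-i)\,dx .$$

**Lemma 3.1.** *For $f\in\mathcal S$, $A\in\mathscr A$ and $m\ge2$,*
$$\|(c_i(f,A))_i\|_{\ell^2}\le Cm^{-\gamma-1/2}. \tag{3.1}$$
*The signs can be chosen so that $\mathbb P$-almost every $f$ is a multiple of an element of*
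$$\mathcal K=\{f\in\mathcal S:\ |\langle f\circ A,\psi_m\rangle|\le m^{-\gamma-1/2}\log m\ \text{ for all }A\in\mathscr A,\ m\ge2\}.$$

*Proof.* Let $a$ be the slope of $A$. The intervals $J_i=A([i/m,(i+1)/m])$ have disjoint interiors and length $\ell=|a|/m$. Let $\epsilon_i$ be the $L^p(J_i)$-distance from $f$ to the polynomials of degree at most $\lfloor\tau\rfloor+1$. Whitney's estimate, summed over the intervals, gives $\|(\epsilon_i)\|_{\ell^p}\le C\ell^\tau$; see [9, Chapters 6 and 12]. The vanishing moments give $|c_i|\le|a|^{-1}\ell^{1-1/p}\epsilon_i$. Therefore
$$\|(c_i)\|_{\ell^p}\le C|a|^{\tau-1/p}m^{-\tau-1+1/p}.$$
Since $|a|\le1$ and $\|\cdot\|_{\ell^2}\le m^{(1/2-1/p)_+}\|\cdot\|_{\ell^p}$, we obtain (3.1).

Now choose the signs independently and uniformly, and fix $f$. By Hölder continuity, it suffices to check the inequality defining $\mathcal K$, with half its right-hand side, on a net of $m^C$ affine maps. By (3.1) and Hoeffding's inequality, this check fails with probability at most $2m^Ce^{-c\log^2m}$, which is summable in $m$.

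By Borel–Cantelli and Fubini, some choice of signs makes $\mathbb P$-almost every $f$ satisfy the inequality for all large $m$. A small positive multiple of $f$ then satisfies it for all $m$. ∎

We fix such signs from now on.

### 3.2 Construction of the activation function

For each $k\ge2$ choose a finite $k^{-r}$-net in $\mathcal K$. An *entry* is a pair $(f,k)$ with $f$ in this net. Order the entries so that $k$ is nondecreasing. We treat them successively and attach $k$ piecewise affine functions, called *shares*, to each.

The *ratio* of an ordered triple of distinct points is $(x_3-x_1)/(x_2-x_1)$. It is invariant under nonconstant affine maps.

**Sites.** For the current entry put $\sigma=k^{-r}$. Choose a power of two $n$, with $4\le n\le k^C$, such that linear interpolation with mesh at most $2/n$ has uniform error at most $\sigma$ on $\mathcal S$. Let $w^-$ be the smallest of the widths, defined below, of the preceding entry. For the first entry let $w^-=1/8$.

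Choose *sites* $z_1,\dots,z_{n-1}$ with
$$|z_l-l/n|\le w^-/n \tag{3.2}$$
that are algebraically independent over the field generated by the knots of all earlier shares. There is then $\chi\in(0,1)$ such that the ratio of any ordered triple of sites has distance at least $\chi$ from

- **(a)** the ratio of every other ordered triple of sites,
- **(b)** every ratio of earlier knots,
- **(c)** every fraction with denominator at most $2n$.

Let $h$ be the piecewise affine interpolant of $f$ at $0,z_1,\dots,z_{n-1},1$. Then $\|h-f\|_\infty\le\sigma$ and $|h'|\le Cn$.

**Widths.** Choose $w>0$ with
$$w^{1/2}\le2^{-n}(nk)^{-10}\,\sigma\chi w^-, \tag{3.3}$$
and define the *widths* $w_l=w^{4^l}$. The intervals $(w_l^2,w_l^{1/2})$ are pairwise disjoint. The *blocks* $B_l=[z_l,z_l+2kw_l]$ have mutual distance at least $1/(2n)$.

**Spikes.** Let $\mu_l=2^v/n$, where $2^v$ is the largest power of two dividing $l$. For $0\le i<k$, let $\kappa_i$ be the sum over $l$ of the symmetric tents with support and height
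$$[z_l+(2i+1)w_l,\ z_l+(2i+2)w_l],\qquad H_l=(\mu_l/w_l)^{1/2}.$$
Then $\|\kappa_i\|^2\le\sum_l\mu_l\le\log_2n$.

**Shares.** Define
$$\pi_1=h+\sigma\kappa_0+\kappa_1,\qquad \pi_i=\kappa_i-\kappa_{i-1}\quad(1<i<k),\qquad \pi_k=-\kappa_{k-1}.$$
Each share has at most seven knots in each block and no other knots in $(0,1)$. The shares sum to $h+\sigma\kappa_0$, so
$$\|f-(\pi_1+\dots+\pi_k)\|\le Ck^{-r}\sqrt{\log k}. \tag{3.4}$$

**The activation.** List all shares of all entries as $\pi^{1},\pi^{2},\dots$. Put $\varrho(y)=y_+$ for $y\le2$ and
$$\varrho\big(4^\nu(1+x)\big)=4^\nu(1+x)+\beta_\nu\,\pi^\nu(x),\qquad x\in[0,1],\ \nu\ge1.$$
Interpolate linearly on the remaining intervals. For sufficiently small $\beta_\nu>0$, the function $\varrho$ is nondecreasing and Lipschitz.

### 3.3 The structure of accurate networks

Consider a function
$$g=\text{affine function}+\sum_{j=1}^{W}\lambda_j\,\pi^{\nu_j}\circ A_j,\qquad\lambda_j\in\mathbb R,\quad A_j\in\mathscr A. \tag{3.5}$$
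We refer to the functions $\pi^{\nu_j}\circ A_j$ as neurons. The following proposition is the core of the proof. It places no restriction on the coefficients $\lambda_j$.

**Proposition 3.2.** *Let $W$ be sufficiently large in terms of $r$ and $\mathcal S$, and put $\delta=W^{-4}$. Suppose that $g$ has the form (3.5) and that $\|g-\psi\|\le\delta$ for some $\psi$ with $|\psi|\le1$. Then there are*

- *a set $E\subset[0,1]$ with $|E|\le2^{-W}$,*
- *a piecewise affine function $u$ with at most $CW^3$ knots,*
- *a sum $v$ of at most $W$ terms $\Lambda\,f\circ A$, with $f\in\mathcal K$, $A\in\mathscr A$ and $|\Lambda|\le C\delta W^{r+1}$,*

*such that $|g-u-v|\le C\delta W^2$ outside $E$.*

*Proof.* Put $D=20W^2$. Call a neuron *long* if the slope $a$ of its affine map satisfies $|a|\ge8D/n$, where $n$ belongs to its entry. Otherwise call it *short*. A short neuron has $O(W^2)$ knots. An entry with a long neuron has $n\ge8D$, so the factor $2^{-n}$ in (3.3) absorbs constants and fixed powers of $W$.

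**Step 1** *(Candidate blocks).* Fix a long neuron with map $A$ and slope $a$. Unprimed parameters refer to its entry. Choose $\mu=2^v/n$ with $|a|/(8D)<\mu\le|a|/(4D)$; here $v\ge1$. The interval $A([0,1])$ contains $D$ multiples $l/n$ of $\mu$ at distance at least $\mu$ from its endpoints. For these $D$ *candidates* $l$,
$$B_l\subset A([0,1]),\qquad |a|/\mu_l\le8D. \tag{3.6}$$
The intervals $I_l=A^{-1}(B_l)$ have mutual distance at least $1/(2n)$.

Discard $l$ if two neurons of this entry satisfy $\|A_j-A_{j'}\|_\infty\in(w_l^2,w_l^{1/2})$. This removes at most $W^2$ candidates. For each remaining $l$, the relation $\|A_j-A_{j'}\|_\infty\le w_l^2$ is an equivalence relation on the neurons of the entry. Let $\mathcal C_l$ be the class of our neuron.

**Step 2** *(Avoiding other knots).* Next discard $l$ if $I_l$ contains a knot of a neuron that lies outside $\mathcal C_l$ and is not a long neuron of a later entry. We claim that each neuron causes at most $14$ such removals.

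Suppose neuron $j$ causes more. Its share has at most seven knots per block. Hence we can pick three of the removed candidates $l_1,l_2,l_3$ and knots $x_i\in I_{l_i}$ such that the points $A_jx_i$ lie in three different blocks of that share. The triples $(x_i)$, $(Ax_i)$ and $(A_jx_i)$ have the same ratio $\zeta$. It differs from the ratio of $(z_{l_i})$ by at most $Cn^2kw<\chi/2$. There are three cases.

*Case 1: Neuron $j$ belongs to an earlier entry.* Then $\zeta$ is a ratio of earlier knots, contradicting (b).

*Case 2: It is a short neuron of a later entry, with parameter $n'$.* By (3.2) and (3.3), the points $A_jx_i$ lie within $2w/n'$ of points $l_i'/n'$. The integers $l_i'$ are distinct and differ by at most $8D+1\le2n$. So $\zeta$ is within $Cnw<\chi/2$ of a fraction with denominator at most $2n$, contradicting (c).

*Case 3: It belongs to the same entry.* Then $\zeta$ is also within $\chi/2$ of the ratio of the sites whose blocks contain the points $A_jx_i$. By (a), $A_jx_i\in B_{l_i}$, so $|A_jx_i-Ax_i|\le2kw_{l_i}$. Let $l$ be the one of the three indices with the largest width. Then
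$$\|A_j-A\|_\infty\le Cnk\,w_l<w_l^{1/2}.$$
Since $l$ survived Step 1, neuron $j$ lies in $\mathcal C_l$, a contradiction.

This proves the claim.

**Step 3** *(Clusters).* More than $W$ candidates remain. The sets $\mathcal C_l$ are nonempty and nested, so two remaining candidates give the same set. We call this set the *cluster* of our long neuron.

Clusters within one entry are classes of nested equivalence relations, so any two are nested or disjoint. Keep the maximal clusters, each together with a long neuron and the two candidates that produced it. They are disjoint and contain all long neurons. Let $u$ be the sum of the remaining terms of (3.5). It has $O(W^3)$ knots.

Let $\mathcal C$ be a retained cluster, with map $A$ and entry $(f,k)$, and let $g_{\mathcal C}$ be its contribution to $g$. Summing over the neurons in $\mathcal C$ that use the share $\pi_i$, define
$$\Lambda_i=\sum\lambda_j,\qquad V_i=\sum\lambda_j(A_j-A).$$
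Let $E_{\mathcal C}$ be the set of $x$ for which $Ax$ is within $3kw$ of a site. By (3.3),
$$|E_{\mathcal C}|\le6kn^2w\le\frac{2^{-W}w^-}{100W}. \tag{3.7}$$
Outside $E_{\mathcal C}$, the points $Ax$ and $A_jx$, $j\in\mathcal C$, lie in one component of the complement of the blocks. There all tents vanish and $h$ is affine. Hence
$$g_{\mathcal C}=\Lambda_1\,h\circ A+(h'\circ A)\,V_1\quad\text{outside }E_{\mathcal C}. \tag{3.8}$$

It remains to prove, for every retained cluster, that
$$|\Lambda_1|\le C\delta W^{r+1},\qqu\quad |g_{\mathcal C}-\Lambda_1\,f\circ A|\le C\delta W\quad\text{outside }E_{\mathcal C}. \tag{3.9}$$
The proposition then follows with $E=\bigcup E_{\mathcal C}$.

**Step 4** *(Reading the coefficients from the spikes).* We prove (3.9) by induction, from the last entry occurring in $g$ to the first. Fix $\mathcal C$ and one of its two candidates $l$. Let $G$ be the total contribution of the retained clusters of later entries, and let $E'$ be the union of their exceptional sets. By (3.7), $|E'|\le w_l/100$. By the induction hypothesis, $|G|\le W^r$ outside $E'$.

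By Step 2, $g-G-g_{\mathcal C}$ is affine on $I_l$. Since $|I_l|\le2knw$,
$$\|g-G\|_{L^2(I_l\setminus E')}\le\delta+(1+W^r)|I_l|^{1/2}\le2\delta. \tag{3.10}$$
This is the only use of the induction hypothesis, so the constants do not accumulate.

Fix $0\le i<k$. Let $d_j$ be the coefficient of $\kappa_i$ in the share used by neuron $j$, and put
$$\Lambda=\sum_{j\in\mathcal C}d_j\lambda_j,\qquad V=\sum_{j\in\mathcal C}d_j\lambda_j(A_j-A),$$
$$t(x)=\frac{Ax-z_l}{w_l}-2i-1,\qquad U=\Lambda t+\frac V{w_l}.$$
Consider the three subintervals of $I_l$ on which $t$ lies in $[-\frac34,-\frac14]$, $[\frac18,\frac38]$ and $[\frac58,\frac78]$. Since $\|A_j-A\|_\infty\le w_l^2$, all points $A_jx$ with $j\in\mathcal C$ lie, respectively, in the gap before the $i$-th tent, on its rising side, and on its falling side. Thus, for one affine function $Q$, the function $g-G$ equals
$$Q,\qquad Q+2H_lU,\qquad Q+2H_l(\Lambda-U)$$
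on the three intervals.

Each interval has length at least $w_l/(4|a|)$, and $E'$ covers less than half of it. By (3.10), all three affine functions are bounded by $C\delta(|a|/w_l)^{1/2}$ on $\{|t|\le1\}$. Take differences, divide by $H_l$, and use (3.6). This gives
$$|\Lambda|\le C\delta W,\qquad |V|\le C\delta Ww_l\quad\text{on }\{|t|\le1\}.$$
The second candidate gives the corresponding bound for the same affine function $V$, at a distance of at least $1/(2n)$. Therefore
$$|\Lambda|\le C\delta W,\qquad\|V\|_\infty\le C\delta Wnw. \tag{3.11}$$

**Step 5** *(Completing the induction).* For $i=0$ we have $(\Lambda,V)=(\sigma\Lambda_1,\sigma V_1)$. By (3.11) and (3.3),
$$|\Lambda_1|\,\|h-f\|_\infty\le C\delta W,\qquad\|h'\|_\infty\|V_1\|_\infty\le C\delta Wn^2w/\sigma\le C\delta W.$$
Together with (3.8), this proves the second estimate in (3.9).

If $k\le W$, the first estimate follows from $|\Lambda_1|\le C\delta W/\sigma$ and $\sigma\ge W^{-r}$.

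If $k>W$, one of the shares $\pi_1,\dots,\pi_{W+1}$ does not occur in $\mathcal C$, and the corresponding $\Lambda_i$ vanishes. For $1\le i<k$, the bound (3.11) reads $|\Lambda_i-\Lambda_{i+1}|\le C\delta W$. Hence $|\Lambda_1|\le C\delta W^2$, which again suffices. ∎

### 3.4 Proof of Theorem 1.1

**Step 1** *(The almost sure rate).* The sum of the $k$ shares of an entry is a shallow network with $k+1$ neurons. The extra neuron, $\varrho(x)=x$ on $[0,1]$, and the output bias cancel the affine terms. By (3.4), every element of $\mathcal K$ has rate at least $r$. By Lemma 3.1, so does $\mathbb P$-almost every $f$.

**Step 2** *(The test function is hard).* Let $m=\lceil W^{r/(\gamma+1/2)}\rceil$, so that $m\ge W^4$. We claim that for large $W$,
$$\|g-\psi_m\|>W^{-4}\quad\text{for all }g\text{ of the form (3.5)}. \tag{3.12}$$
Suppose not, and take $u,v,E$ from Proposition 3.2. Obtain $\widetilde\psi$ from $\psi_m$ by deleting the bumps whose cells $(i/m,(i+1)/m)$ contain a knot of $u$. Only $O(W^3)$ bumps are deleted, so
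$$\langle u,\widetilde\psi\rangle=0,\qquad\langle\psi_m,\widetilde\psi\rangle\ge\tfrac12\|\phi\|^2. \tag{3.13}$$
Use the definition of $\mathcal K$, and apply Cauchy–Schwarz and (3.1) to the deleted bumps. This yields
$$|\langle v,\widetilde\psi\rangle|\le C\delta W^{r+2}m^{-\gamma-1/2}\big(\log m+W^{3/2}\big)=O(W^{-1/2}).$$

Outside $E$, the function $\psi_m-u-v$ has $L^2$-norm $O(W^{-2})$. Moreover, $|\psi_m-v|\le W^r$ everywhere, so $u$ has norm at most $2W^r$ outside $E$. On each undeleted cell $u$ is affine and $E$ covers less than half of the cell. Hence $|u|\le C\sqrt m\,W^r$ there, and
$$|\langle\psi_m-u-v,\widetilde\psi\rangle|\le CW^{-2}+C\,2^{-W}\sqrt m\,W^r.$$
The last two displays contradict (3.13) for large $W$. This proves (3.12).

**Step 3** *(Localization).* Let $T=10W^2$. We claim that on one of the $T$ equal subintervals of $[0,1]$, a given shallow network with at most $W$ weights takes the form (3.5) after rescaling.

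First divide $[0,1]$ into $5W$ equal intervals. One of them has distance at least its own length from the zero of every nonconstant pre-activation. On it, each such pre-activation has constant sign and varies by a factor of at most two. It therefore meets at most one power of two in the interior.

Divide this interval into $2W$ equal parts. In the interior of one part, no nonconstant pre-activation meets a power of two. On that part, the definition of $\varrho$ gives the claim.

**Step 4** *(Completing the proof).* Let
$$F(x)=c\,(Tm)^{-\tau}\,\psi_m(Tx\bmod1).$$
Its derivatives of order $\nu$ are bounded by $C_\nu(Tm)^{\nu-\tau}$. For $\nu=\lfloor\tau\rfloor+1$, its $\nu$-th modulus of smoothness at $t$ is thus at most $C(Tm)^{-\tau}\min\{1,(Tmt)^\nu\}$. Hence $F\in\mathcal S$ for a small $c$ independent of $W$. By Step 3 and (3.12),
$$\operatorname{dist}(F,\Sigma_W)\ge c\,(Tm)^{-\tau}T^{-1/2}W^{-4}\ge c\,W^{-\frac{\tau}{\gamma+1/2}r-2\tau-5}$$
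for large $W$. The remaining values of $W$ follow by monotonicity. ∎

## 4 Deep networks

Throughout this section $\varrho$ is admissible.

### 4.1 Programs and lists

A *program* of length $K$ is a list of $K$ real variables, beginning with the inputs. Each further variable is an affine function of earlier ones, the ReLU of an earlier one, or the value of a $\varrho$-network at earlier ones. The last operation is a *call*. Boolean gates can be included, since $a\wedge b=(a+b-1)_+$ and $\neg a=1-a$.

**Lemma 4.1.** *Suppose a program has length $K$ and calls networks with at most $W$ weights. On any compact set, its output is a uniform limit of $\varrho$-networks with at most $C_\varrho K^2W$ weights.*

*Proof.* See Appendix A. ∎

**Lemma 4.2.** *Let $\mathcal T$ be a family of at least $2^R$ functions $\{0,1\}^n\to\{0,1\}$, and let $2^b\le R/(n+1)$. For every list $y_0,\dots,y_{2^b-1}\in\{0,1\}^n$, the map $i\mapsto y_i$ is computed from the binary digits of $i$ with $O(n(b+1))$ Boolean gates and evaluations of members of $\mathcal T$.*

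*Proof.* By the Sauer–Shelah lemma [11], a family of VC dimension $V$ on $2^n$ points has at most $(2^n+1)^V$ members. Thus $\mathcal T$ realizes all bit patterns on certain points $x_0,\dots,x_{2^b-1}$.

We treat lists of length $2^a$, $a\le b$, by induction. The case $a=0$ is trivial. For $a\ge1$, the induction hypothesis applied to $x_0,\dots,x_{2^{a-1}-1}$ computes $x_{\lfloor i/2\rfloor}$. Choose $2n$ members of $\mathcal T$ whose values at $x_j$ spell the word $y_{2j}y_{2j+1}$ for every $j<2^{a-1}$. Evaluate them at $x_{\lfloor i/2\rfloor}$, and select one half of the word using the last digit of $i$. This adds $O(n)$ operations. ∎

### 4.2 Proof of Theorem 1.4

We may decrease $s$, so we can assume that $\xi=1/s^*-1/s>0$ is as small as we wish. Put $R=\lceil\varepsilon^{-1/s}\rceil$ and suppose that $\mathbb P^*(W_\varepsilon(f)\le W)>2^{-R}$. We show that for small $\varepsilon$,
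$$W_\varepsilon(\mathcal S)\le\varepsilon^{-5\xi}\,W. \tag{4.1}$$
Choosing $5\xi<\eta$ then gives the probability bound. The statement about rates follows by Borel–Cantelli along $\varepsilon=2^{-j}$, for a sequence $\eta\downarrow0$.

**Step 1** *(Many separated networks).* By criticality, balls of radius $20\varepsilon$ have measure at most $2^{-2R-1}$. Hence there are $2^{R+1}$ functions $f_a\in\mathcal S$ with mutual distances above $20\varepsilon$, each within $\varepsilon$ of a network $g_a$ with at most $W$ weights.

By (W2), $f_a$ is within $\varepsilon/2$ of a wavelet truncation whose supremum norm and Lipschitz constant are at most $\varepsilon^{-C}$. In a grid of mesh $\Delta$, the cubes meeting $\partial\Omega$ have total volume $O(\Delta)$. So for $\Delta=\varepsilon^{C'}$ with $C'$ large, $f_a$ is within $\varepsilon$ of a function $P_a$ that is constant on each grid cube $Q\subset\Omega$ and zero elsewhere.

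**Step 2** *(Many Boolean functions).* Let $x_Q$ be the lower corner of $Q$. For $y\in[0,\Delta)^d$ put
$$\|v\|_y^2=\Delta^d\sum_{Q\subset\Omega}|v(x_Q+y)|^2.$$
Its average over $y$ is at most $\|v\|^2$. By Markov's inequality, there is $y$ such that $\|g_a-P_a\|_y\le4\varepsilon$ for at least $2^R$ indices $a$. For distinct such indices,
$$\|g_a-g_{a'}\|_y\ge10\varepsilon,\qquad\|g_a\|_y\le C.$$
Thus the sample vectors $(g_a(x_Q+y))_Q$ are bounded by $\varepsilon^{-C}$, and they stay distinct when rounded to $O(\log(1/\varepsilon))$ binary digits.

Define a Boolean function that takes the index of a grid cube and the position of a digit, and returns that digit of the sample. For cubes not contained in $\Omega$, clip the sample to the same range. We obtain $2^R$ distinct Boolean functions of $n=O(\log(1/\varepsilon))$ variables. Each is computed exactly by a program of length $n^{O(1)}$ with one call to $g_a$. Indeed, on finitely many values, a threshold agrees with a difference of two steep ReLUs.

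Apply Lemma 4.2 after splitting long lists and words into pieces. Any list of $O(\varepsilon^{-1/s^*})$ words with $O(\log(1/\varepsilon))$ bits can then be read by a program of length $\varepsilon^{-\xi}\log^{O(1)}(1/\varepsilon)$, whose calls have at most $W$ weights.

**Step 3** *(An arbitrary signal).* Let $F\in\mathcal S$. Choose $p_1\le p$ with $p_1<2$ and $\gamma_1:=s^*+\frac12-\frac1{p_1}>0$. By (W2), level $j$ of $F$ has $\ell^{p_1}$-norm at most $CN_j^{-\gamma_1}$.

Keep the $m$ largest coefficients on each level $j\le J=O(\log m)$. Levels with at most $m$ coefficients are kept exactly. Each other level up to $J$ contributes an error of at most $CN_j^{-\gamma_1}m^{1/2-1/p_1}$. For suitable $J$, the total error is $O(m^{-s^*})$. Taking $m=O(\varepsilon^{-1/s^*})$ gives a sparse sum $\widetilde F$ with $\|F-\widetilde F\|\le\varepsilon/4$.

For each level, store the retained indices in increasing order, together with the coefficients rounded to $O(\log(1/\varepsilon))$ digits. Given $O(\log(1/\varepsilon))$ digits of $x$, a Boolean circuit lists the boundedly many wavelets per level whose support can contain $x$. It finds their coefficients by binary search in the stored lists.

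The generating wavelets must be evaluated with accuracy $\varepsilon^C$, where the exponent does not depend on their smoothness $\nu$. Piecewise Taylor polynomials with hardwired coefficients do this with $\varepsilon^{-C/\nu}\log^{O(1)}(1/\varepsilon)$ gates. We choose $\nu>C/\xi$. By Step 2, a program of length $\varepsilon^{-\xi}\log^{O(1)}(1/\varepsilon)$ now computes $\widetilde F(x)$ within $\varepsilon/(4|\Omega|^{1/2})$ from the digits of $x$.

**Step 4** *(Completing the proof).* Extract the digits of $x$ successively, using steep ReLU ramps. This is exact outside a set of arbitrarily small measure. Clip the final output to $[-\|\widetilde F\|_\infty,\|\widetilde F\|_\infty]$, so that this set contributes arbitrarily little error.

The resulting program has length at most $\varepsilon^{-2\xi}$ and approximates $F$ within $3\varepsilon/4$. Lemma 4.1 gives $W_\varepsilon(F)\le C_\varrho\varepsilon^{-4\xi}W$, which proves (4.1). ∎

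## Appendix A. Converting programs into networks

*Proof of Lemma 4.1.* First allow both ReLU units and $\varrho$-units. Store each variable $z$ as the pair $(z_+,(-z)_+)$. Carrying all variables through one layer costs at most $2K$ weights.

A called network with a zero weight matrix is constant. Any other called network has at most $W$ layers. Each instruction therefore costs $O(KW)$ weights, including the carried variables, and the whole program costs $O(K^2W)$.

Delete the units with no outgoing weights. Replace every ReLU unit by the same approximating $\varrho$-network of bounded size. To equalize depths, follow every $\varrho$-unit by a bounded number of approximate identities
$$z\mapsto\frac{\varrho(x_0+tz)-\varrho(x_0)}{t\,\varrho'(x_0)},$$
where $\varrho'(x_0)\ne0$ and $t$ is small. This multiplies the number of weights by a constant. On a compact input set all intermediate values are bounded. Since $\varrho$ is continuous, the outputs converge uniformly as the replacements become exact. ∎
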